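# How Many Clusters Does Posterior Conformal Prediction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior conformal prediction (PCP) assigns the test point to clusters at random and calibrates its interval given that assignment. Its conditional coverage has been explained by a mixture model for the residuals. This article shows that no such model is needed. For every distribution with atomless features and every sample size, the best choice of $J$ clusters, used with a single draw, gives average conditional undercoverage at most $\alpha(1-\alpha)/J$. This constant is exact in the worst case, whereas a hard partition of any fixed size may do no better than split conformal prediction. If a small tolerance is allowed, the exact worst case decays geometrically in $J$. With $m$ draws, the optimal order is $m^{-(J-1)/2}$. A single draw can serve $d$ coverage levels at the optimal order $J^{-1/d}$, and all levels at the optimal order $1/\log J$. The upper bounds come from one equilibrium argument, in which the cluster label encodes the weight that a coverage auditor would give the test point.

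## 1 Introduction

Conformal prediction [Vovk et al., 2005] controls the error rate of prediction intervals on average over a population. A hospital that forecasts lengths of stay can therefore cover 90% of its patients while missing most of the difficult cases. One remedy is to sort patients into types and calibrate each type separately. Posterior conformal prediction (PCP), introduced by Zhang and Candès [2024], lets each patient belong to several types with different probabilities. Its authors show that the resulting intervals have approximate conditional coverage when the residual distribution is a mixture of a few cluster distributions. In practice, however, every patient may have a residual distribution of their own. This article asks how many clusters PCP needs in that case.

### 1.1 What should the clusters achieve?

Let $(X_i,Y_i)$, $i\in[n+1]$, be i.i.d., and let $R_i=|Y_i-\hat\mu(X_i)|$ for a pre-fitted model $\hat\mu$. Write $P$ for the law of $(X,R)$. Our only assumption is that $X$ takes values in a standard Borel space and has no atoms. One can always remove atoms by appending an independent uniform variable to the features.

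A *membership map* $\pi$ sends each $x$ to a point of the probability simplex $\Delta_J$ on $J$ clusters. It is *hard* if its values are vertices $e_1,\dots,e_J$ of the simplex. Given a precision $m\ge1$, PCP draws a label $L\sim\mathrm{Multi}(m,\pi(X_{n+1}))$. For $m=1$, we identify $L$ with a cluster. Put
$$k_l(v)=\mathbb P\{\mathrm{Multi}(m,v)=l\},\qquad w_i=\frac{k_L(\pi(X_i))}{\sum_{j=1}^{n+1}k_L(\pi(X_j))}.$$
With an independent $\xi\sim\mathrm{Unif}[0,1]$, define
$$\hat p(r)=\sum_{i=1}^n w_i\big(\mathbf 1\{R_i>r\}+\xi\mathbf 1\{R_i=r\}\big)+\xi w_{n+1}.$$
The PCP interval is $\{y:\hat p(|y-\hat\mu(X_{n+1})|)>\alpha\}$. It misses $Y_{n+1}$ when $\hat p:=\hat p(R_{n+1})\le\alpha$.

Given $L$ and the unordered data, the test residual has law $\sum_i w_i\delta_{R_i}$ [Zhang and Candès, 2024, Section 2.1]. The randomized probability integral transform then gives *posterior validity*:
$$\hat p\mid L\sim\mathrm{Unif}[0,1].\tag{1}$$

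Since (1) holds for every $\pi$, we are free to choose $\pi$ to improve conditional coverage. Define the conditional miscoverage and the *coverage gap* by
$$\mathrm{err}_\alpha(x)=\mathbb P\{\hat p\le\alpha\mid X_{n+1}=x\},\qquad G_{\alpha,\beta}(\pi)=\mathbb E\big(\mathrm{err}_\alpha(X)-\beta\big)_+ .$$
Here $\beta\in[\alpha,1)$ is the conditional error rate that we tolerate. We write $G_\alpha$ when $\beta=\alpha$; by (1), $G_\alpha=\frac12\mathbb E|\mathrm{err}_\alpha(X)-\alpha|$. Zhang and Candès take $\xi=1$. This only enlarges the interval, so our upper bounds on $G_{\alpha,\beta}$ apply to their version too.

### 1.2 Coverage without a mixture model

Consider the distribution
$$R=X\sim\mathrm{Unif}[0,1].\tag{2}$$
No finite mixture model is close to it. Finitely many cluster distributions have only countably many atoms. For almost every $x$, each mixture of them is therefore at Kolmogorov distance at least $1/2$ from the law of $R\mid X=x$.

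Take $m=1$ and imagine unlimited validation data, so that PCP uses the $(1-\alpha)$-quantile of $R$ given $L$. With a hard partition, the top $\alpha$-fraction of each cell is never covered. The gap is $\alpha(1-\alpha)$, however many cells there are.

Soft memberships behave differently. Let $q_k=(k-\alpha)/J$, and set
$$\pi(x)=\begin{cases}e_1,&x<q_1,\\ \alpha e_k+(1-\alpha)e_{k+1},&q_k\le x<q_{k+1},\ 1\le k<J,\\ e_J,&x\ge q_J.\end{cases}\tag{3}$$
Cluster $k$ receives mass $(1-\alpha)/J$ from below $q_k$ and mass $\alpha/J$ from above, so its quantile is $q_k$. Every individual between $q_1$ and $q_J$ is thus covered with probability exactly $1-\alpha$, apart from the thresholds themselves. Only the top $\alpha/J$ of the population is undercovered, and the gap falls to $\alpha(1-\alpha)/J$.

### 1.3 Preview of results

We shall see that no distribution is harder than (2) in this setting. Table 1 collects this result and its extensions. Each entry is the supremum over $P$ and $n$ of the infimum over $\pi$.

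| Levels served by one map | Memberships | Worst-case gap |
|---|---|---|
| One | hard | $\alpha(1-\alpha)$ |
| One | soft, $m=1$ | $\alpha(1-\alpha)/J$ |
| One, with tolerance $\beta>\alpha$ | soft, $m=1$ | geometric in $J$, given by (4) |
| One | soft, $J$ fixed, $m$ draws | order $m^{-(J-1)/2}$ |
| $d$ fixed levels | soft, $m=1$ | order $J^{-1/d}$ |
| All | soft, $m=1$ | order $1/\log J$ |
| All | soft, $m=J^2$ | order between $1/(J\log J)$ and $1/J$ |

*Table 1: The coverage gap attainable with $J$ clusters.*

The map $\pi$ depends on $P$, just as the true memberships of a mixture model do. There is thus no conflict with the impossibility of distribution-free conditional coverage [Vovk, 2012; Lei and Wasserman, 2014]. Section 2.4 shows that the single-level bounds are attained asymptotically by learned maps.

### 1.4 Related work

The closest work is that of Zhang and Candès [2024], whose bounds on the conditional coverage gap assume a true finite mixture. Kiyani et al. [2024] learn a partition by minimizing the pinball loss and bound the conditional coverage error in terms of the number of cells. They assume Lipschitz conditional score distribution functions, and example (2) shows that hard partitions need some assumption of this kind. Localization methods instead weight points by their distance in feature space [Guan, 2023; Hore and Barber, 2025]. Conrad et al. [2026] give finite-sample guarantees for localization under regularity conditions on the conditional score law; see also Min et al. [2026]. Our bounds contain no constant that depends on the distribution.

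Multivalid prediction seeks coverage given both the announced threshold and membership in specified groups [Bastani et al., 2022; Jung et al., 2023]. It also assumes smoothness, and its online version randomizes between adjacent thresholds, as (3) does. The gap $G_\alpha$ measures undercoverage on all measurable groups at once.

Example (2) asks a posterior quantile to have frequentist coverage, which is the subject of probability matching [Welch and Peers, 1963]. Müller and Norets [2016] use a fixed point to find a prior that induces coverage in a given experiment. Here the prior is given and we choose the experiment.

Our proof uses the outgoing fixed point of calibrated forecasting [Kakade and Foster, 2008; Foster and Hart, 2021], applied to each individual's auditing weight. We combine it with the existence and purification arguments for nonatomic games [Dvoretzky et al., 1951; Schmeidler, 1973]. For large $m$, we also use the idea of transmitting a number along a folded curve [Shannon, 1949], with gaps between the folds as in Osgood [1903].

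## 2 Conditional coverage at a single level

It helps to compare PCP with its population version. Let $P_l$ be the law of $R_{n+1}$ given $L=l$, let $q_l$ be its lower $(1-\alpha)$-quantile, and put
$$p^\circ=P_L\big((R_{n+1},\infty)\big)+\xi P_L\big(\{R_{n+1}\}\big).$$
Write $\mathrm{err}^\circ$ and $G^\circ$ for the quantities obtained by replacing $\hat p$ with $p^\circ$. The comparison involves the *effective number of clusters*
$$J_m=\sum_l M_l,\qquad M_l=\max_{v\in\Delta_J}k_l(v).$$
This is the normalizing sum of Shtarkov [1987], and $J_1=J$. Below, $C_J$ denotes constants depending only on $J$.

**Proposition 1.** *For every $P$, $\pi$ and $\alpha$,*
$$\mathbb P\big\{\mathbf 1\{\hat p\le\alpha\}\ne\mathbf 1\{p^\circ\le\alpha\}\big\}\le\varepsilon_n:=6\sqrt{J_m/n}.$$
*In particular, $|G_{\alpha,\beta}-G^\circ_{\alpha,\beta}|\le\varepsilon_n$. The PCP interval is infinite with probability at most $J_m/(\alpha(n+1))$. Moreover, $J_m\le C_Jm^{(J-1)/2}$.*

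All proofs are in Appendix A.

### 2.1 PCP with a single draw

Define
$$\Lambda=\frac{\beta(1-\alpha)}{\alpha(1-\beta)},\qquad \gamma_J=\frac{\alpha(1-\beta)}{1+\Lambda+\dots+\Lambda^{J-1}}.\tag{4}$$

**Theorem 1.** *Let $m=1$ and $0<\alpha\le\beta<1$. For every $P$ and every $n$,*
$$\inf_\pi G_{\alpha,\beta}(\pi)\le\gamma_J .$$
*Under (2), every $\pi$ has $G_{\alpha,\beta}(\pi)\ge\gamma_J-\varepsilon_n$, and every hard $\pi$ has $G_{\alpha,\beta}(\pi)\ge\alpha(1-\beta)-\varepsilon_n$. In particular,*
$$\sup_{P,\,n}\ \inf_\pi G_\alpha(\pi)=\frac{\alpha(1-\alpha)}{J}.$$

The upper bound has no sampling error term. The lower bounds do not rely on the residual being exactly deterministic: adding independent $\mathrm{Unif}[0,\sigma]$ noise to $R$ in (2) lowers them by at most $J\sigma$.

When $\beta>\alpha$, the odds ratio $\Lambda$ exceeds one, and each additional cluster divides $\gamma_J$ by at least $\Lambda$. Table 2 illustrates the effect. By Markov's inequality, the fraction of individuals whose miscoverage exceeds any fixed $\beta'>\alpha$ can also be made exponentially small in $J$.

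| | $J=1$ | $J=3$ | $J=10$ | $J=20$ |
|---|---|---|---|---|
| $\alpha=0.10$ | $0.09$ | $0.03$ | $0.009$ | $0.0045$ |
| $\alpha=0.05$ | $0.045$ | $0.0059$ | $2.8\times10^{-5}$ | $1.6\times10^{-8}$ |

*Table 2: The worst-case average shortfall from 90% conditional coverage, computed from (4) with $\beta=0.1$. For hard partitions, the worst case stays at the value in the first column.*

Even when a mixture model is correct, its true memberships can be a poor choice. Let $\alpha=0.1$ and $m=1$, and let $J$ be a multiple of 15. Take $X$ uniform on $[0,1]$, and let $R\mid X\sim\sum_k\pi_k(X)f_k$, where
$$f_k=\mathrm{Unif}\big[\tfrac{k-1}{J},\tfrac kJ\big],\qquad \pi_k(x)=\tfrac12\mathbf 1\{k=\lceil Jx\rceil\}+\tfrac1{2J}.$$
With this $\pi$, we have $P_l=\frac14f_l+\frac34\mathrm{Unif}[0,1]$, so $q_l=13/15$ for all $l\le13J/15$. An individual with $x>13/15$ draws such a label with probability $13/30$, and is then missed with probability at least $1/2$. Hence
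$$G^\circ_\alpha(\pi)\ge\tfrac2{15}\big(\tfrac{13}{60}-\tfrac1{10}\big)>0.015$$
for every such $J$. Theorem 1 gives $0.09/J$ with the same number of clusters.

### 2.2 Memberships from an equilibrium

To see where good memberships come from, imagine an auditor who gives each individual a weight $\theta(x)\in[0,1]$ in order to expose undercoverage. Then
$$G_\alpha(\pi)=\max_{\theta(\cdot)}\ \mathbb E\big[\theta(X_{n+1})(\mathbf 1\{\hat p\le\alpha\}-\alpha)\big].$$
By (1), weights that are a function of $L$ expose nothing. The gap is therefore small whenever the auditor's *optimal* weight can be estimated from $L$. This suggests using $\pi(x)$ to encode that weight, a single bounded number, in place of the residual distribution at $x$.

The prescription is circular, since changing $\pi$ changes the optimal weights. The next theorem resolves the circularity. We state it for several levels at once.

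Fix levels $\boldsymbol\alpha\in(0,1)^d$, targets $\boldsymbol\beta\in\mathbb R^d$, and a nonempty compact convex set $\Theta\subset\mathbb R^d$. Put
$$b(t)=(\mathbf 1\{t\le\alpha_j\})_{j\le d},\qquad \mathrm{err}(x)=(\mathrm{err}_{\alpha_j}(x))_{j\le d}.$$
A *code* consists of a continuous encoder $v:\Theta\to\Delta_J$ and a decoder $s$ that maps labels to $\mathbb R^d$. Its *distortion* is
$$\mathcal D=\sup_{\theta\in\Theta}\sum_l k_l(v(\theta))\max_{t\in[0,1]}\Big\{\langle\theta,b(t)-\boldsymbol\beta\rangle-\langle s(l),b(t)-\boldsymbol\alpha\rangle\Big\}.\tag{5}$$

**Theorem 2.** *For every code, every $P$ and every $n$,*
$$\inf_\pi\ \mathbb E\max_{\theta\in\Theta}\big\langle\theta,\mathrm{err}(X)-\boldsymbol\beta\big\rangle\le\mathcal D .$$

The distortion involves neither $P$ nor $n$. Each of our upper bounds thus reduces to designing a code. Soft memberships enter through the continuity of $v$, since a continuous encoder taking only hard values is constant.

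### 2.3 PCP with precision $m$

For one level, with $\beta=\alpha$ and $\Theta=[0,1]$, the distortion is at most $\sup_\theta\mathbb E|s(L)-\theta|$. A straight encoder gives order $m^{-1/2}$. A curve that winds through the whole simplex does better.

**Theorem 3.** *Let $J\ge2$. For every $P$, $n$ and $m$,*
$$\inf_\pi G_\alpha(\pi)\le C_J\,m^{-(J-1)/2}.$$
*Under (2), every $\pi$ has*
$$G_\alpha(\pi)\ge\frac{\alpha(1-\alpha)}{2J_m}-\varepsilon_n .$$

By Proposition 1, the two bounds have the same order in $m$ as $n\to\infty$, with no logarithmic factor between them. In particular, two clusters suffice to make the gap arbitrarily small for every distribution, and three clusters give order $1/m$.

### 2.4 Interval length and estimated memberships

A small gap alone does not make an interval useful. The rule that returns the real line with probability $1-\alpha$, and the empty set otherwise, has no gap. The next result rules out such behavior for the population thresholds $q_L$.

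For a nondecreasing function $g:\mathbb R\to[0,1]$, consider the pinball loss
$$\ell(q,r)=(g(r)-g(q))(\mathbf 1\{r>q\}-\alpha).$$
Its expectation is minimized by the conditional $(1-\alpha)$-quantile $q^*(X)$ of $R$.

**Proposition 2.** *For every $P$, $\pi$ and $m$,*
$$\mathbb E\,\ell(q_L,R_{n+1})-\mathbb E\,\ell(q^*(X),R)\le G^\circ_\alpha(\pi).$$

The half-widths therefore approach the oracle half-widths in pinball risk at least as fast as the gap vanishes.

We next learn $\pi$ from an independent training sample of size $N$. Let $\mathcal P_N$ be nested finite partitions that generate the $\sigma$-field of the feature space, with $|\mathcal P_N|=o(\sqrt N)$. Compute $G^\circ_{\alpha,\beta}$ under the empirical law of the pairs (cell containing $X$, $R$). Let $\hat\pi$ minimize this quantity, up to $1/N$, over maps that are constant on cells.

**Proposition 3.** *Fix $J,m,\alpha,\beta$. For every $P$,*
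$$G^\circ_{\alpha,\beta}(\hat\pi)\to\inf_\pi G^\circ_{\alpha,\beta}(\pi)$$
*in probability as $N\to\infty$. Consequently, $\hat\pi$ attains the upper bounds of Theorems 1 and 3 up to $o_P(1)$ as $N,n\to\infty$.*

Posterior validity (1) holds for $\hat\pi$ at all sample sizes.

## 3 Conditional coverage at several levels

The memberships of a mixture model do not depend on $\alpha$, whereas those of Section 2 do. We now ask one map to serve several levels, so that a single p-value yields a nested family of intervals.

**Theorem 4.** *Let $m=1$, and let $\delta>0$ be such that the intervals $(\alpha_j-\delta,\alpha_j+\delta)$, $j\in[d]$, are disjoint subsets of $(0,1)$. For every $P$ and $n$,*
$$\inf_\pi\frac1d\sum_{j=1}^dG_{\alpha_j}(\pi)\le\frac{1}{4\lfloor J^{1/d}\rfloor}.$$
*There is a distribution under which every $\pi$ has*
$$\frac1d\sum_{j=1}^dG_{\alpha_j}(\pi)\ge\frac{\delta}{4e}(2J)^{-1/d}-\varepsilon_n .$$

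Each level thus costs one dimension. Nevertheless, a number of clusters depending only on the desired accuracy can serve all levels at once.

**Theorem 5.** *There are universal constants $c,C>0$ with the following properties. For every $P,n,J$ and $m$,*
$$\inf_\pi\ \mathbb E\sup_{\alpha\in(0,1)}|\mathrm{err}_\alpha(X)-\alpha|\le C\Big(\frac1J+\frac1{\sqrt m}\Big).$$
*For $m=1$, the left side is also at most $C/\log(2J)$. Conversely, let $Q=\binom{m+J-1}{J-1}$ be the number of labels. There is a distribution under which every $\pi$ has*
$$\sup_\alpha G_\alpha(\pi)\ge\frac{c}{\log(2Q)}-\varepsilon_n .$$

The PCP p-value can therefore be made nearly uniform given $X$, while staying exactly uniform given $L$. With a single draw, $Q=J$, and accuracy $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ clusters in the worst case. With $m=J^2$ draws, $O(1/\epsilon)$ clusters suffice. Since $\log(2Q)\le J\log(m+1)$, this is optimal up to a logarithm at that precision. The repeated draws of PCP thus save exponentially many clusters.

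## 4 Discussion

The conditional coverage attainable by PCP is limited by how accurately its label can transmit an auditor's weight. It does not require the residual distributions to resemble a mixture. We close with two limitations and an open question.

**Randomization.** As in Zhang and Candès [2024], conditional coverage averages over the validation data and the draw $L$. In example (2), an individual who also conditions on $L$ has population coverage zero or one. Randomization spreads the risk of error evenly across individuals.

**Computation.** Theorem 2 is an existence result, and the minimization in Proposition 3 is nonconvex. We do not claim an efficient algorithm, and we have not optimized the constant $C_J$ in Theorem 3.

**Few clusters and several levels.** If $J\le d$, the Borsuk–Ulam theorem forces every continuous encoder of $[0,1]^d$ to identify two opposite boundary points. Its distortion then stays bounded away from zero as $m$ grows. We do not know whether this obstruction belongs to PCP or only to our argument.

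## Appendix A: Technical proofs

We write $(X,R)$ for the test point and set $B^\circ=\mathbf 1\{p^\circ\le\alpha\}$. The variable $p^\circ$ is uniform given $L$. We have $B^\circ=1$ when $R>q_L$ and $B^\circ=0$ when $R<q_L$. If the law of $R$ has no atoms, then $B^\circ=\mathbf 1\{R\ge q_L\}$ almost surely.

All the lower bounds use the following inequality. For any measurable $\theta(\cdot)$ with values in $[0,1]$, and any real function $s$ of the label,
$$G^\circ_{\alpha,\beta}(\pi)\ge\mathbb E[\theta(X)(B^\circ-\beta)]=\mathbb E\big[\theta(X)(B^\circ-\beta)-s(L)(B^\circ-\alpha)\big].\tag{6}$$
Proposition 1 then transfers each lower bound from $G^\circ$ to $G$.

### A.1 Proof of Proposition 1

Fix a label $l$ with $\nu_l=\mathbb P\{L=l\}>0$, and let $K_i=k_l(\pi(X_i))\in[0,M_l]$. Condition on $L=l$, the test point and $\xi$. The validation points remain i.i.d. from $P$. The event $\hat p\le\alpha$ is the event $T\le0$, where
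$$T=\sum_{i\le n}K_i\big(\mathbf 1\{R_i>R\}+\xi\mathbf 1\{R_i=R\}-\alpha\big)+K_{n+1}(\xi-\alpha).$$
The sum over $i\le n$ has mean $n\nu_l(p^\circ-\alpha)$ and variance at most $nM_l\nu_l$. The last term is fixed and at most $M_l$ in absolute value.

The two miscoverage indicators can differ only if
$$|T-n\nu_l(p^\circ-\alpha)|\ge n\nu_l|p^\circ-\alpha|.$$
Put $a=M_l/(n\nu_l)$. By Markov's inequality for the square, this event has probability at most $\min\{1,(a+a^2)/(p^\circ-\alpha)^2\}$. Integrating over the uniform $p^\circ$ gives at most
$$\min\big\{1,\,4\sqrt{a+a^2}\big\}\le6\sqrt a .$$
Averaging over $l$ and applying Cauchy–Schwarz gives $6\sum_l\sqrt{M_l\nu_l/n}\le\varepsilon_n$.

An infinite interval requires $w_{n+1}>\alpha$. By exchangeability, with $0/0=0$,
$$\mathbb Ew_{n+1}=\sum_l\mathbb E\frac{k_l(\pi(X_{n+1}))^2}{\sum_{i\le n+1}k_l(\pi(X_i))}\le\sum_l\frac{M_l}{n+1}.$$
Markov's inequality proves the claim about infinite intervals.

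Finally, Stirling's formula gives $M_l=k_l(l/m)\le C_J\sqrt m\prod_j(1+l_j)^{-1/2}$. Some coordinate of $l$ is at least $m/J$, and its factor cancels $\sqrt m$. Summing over the other $J-1$ coordinates gives $J_m\le C_Jm^{(J-1)/2}$. ∎

### A.2 Proof of Theorem 2

Write $h(z)=\max_{\theta\in\Theta}\langle\theta,z\rangle$. Fix $\epsilon>0$ and a regular conditional law of $R$ given $X$.

**Step 1: continuity in the test membership.** Fix all residuals and the membership vectors of the validation points. Let the test point have membership vector $u$. For a label $l$, let $K_1,\dots,K_n$ be its probabilities under the validation memberships, and put $k=k_l(u)$. For a level $\alpha$, set
$$a=\sum_{i\le n}K_i\mathbf 1\{R_i=R\},\qquad c=\sum_{i\le n}K_i(\alpha-\mathbf 1\{R_i>R\}).$$
When $L=l$, miscoverage occurs exactly when $\xi\le z(k):=(c+\alpha k)/(a+k)$. The probability of drawing $l$ and miscovering is therefore
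$$f(k)=k\min\{1,z(k)_+\},\qquad f(0)=0.$$
This function is continuous and piecewise smooth. Where $0<z(k)<1$,
$$f'(k)=z(k)+\frac{k}{a+k}\big(\alpha-z(k)\big)\in[0,1].$$
On the other pieces, its derivative is 0 or 1. Hence replacing $u$ by $u'$ changes the miscoverage probability by at most
$$\sum_l|k_l(u)-k_l(u')|.\tag{7}$$
This bound survives any averaging over the residuals and the validation memberships.

**Step 2: equilibrium for one individual.** Fix any law for the validation residuals and memberships, independent of the test point. Let $e(x,\theta)$ be the expectation of $b(\hat p)-\boldsymbol\beta$ for a test point with features $x$ and membership $v(\theta)$. Define
$$r(x,\theta)=h(e(x,\theta))-\langle\theta,e(x,\theta)\rangle\ge0 .$$
By Brouwer's theorem, the continuous map $\theta\mapsto\mathrm{Proj}_\Theta(\theta+e(x,\theta))$ has a fixed point. At that point, $\langle\theta'-\theta,e(x,\theta)\rangle\le0$ for all $\theta'\in\Theta$, so $r(x,\theta)=0$.

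By (7), the functions $r(x,\cdot)$ have a common modulus of continuity that depends on neither $x$ nor the validation law. We can therefore fix points $\theta_1,\dots,\theta_M\in\Theta$ such that
$$\min_{j\le M}r(x,\theta_j)\le\epsilon\quad\text{for every $x$ and every validation law.}\tag{8}$$

**Step 3: equilibrium for the population.** Let $\mathcal K\subset L^2(P_X;\mathbb R^M)$ be the set of maps $\rho$ with values in $\Delta_M$. It is closed, bounded and convex. Given $\rho$, let each data point independently draw an index $I_i\sim\rho(X_i)$ and use the membership $v(\theta_{I_i})$. Write $e^\rho$ and $r^\rho$ for the resulting functions from Step 2.

Each coordinate of $e^\rho(x,\theta_j)$ is a finite sum of terms of the form
$$\mathbb E\Big[H(X_1,\dots,X_n,x)\prod_{i\le n}\rho_{j_i}(X_i)\Big],$$
where $H$ is bounded, measurable and does not depend on $\rho$.

Suppose that $\rho^t\to\rho$ weakly. Then the products in this display converge weakly in $L^2(P_X^n)$. Indeed, they are uniformly bounded and converge against product functions, whose span is dense. Consequently,
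$$e^{\rho^t}(x,\theta_j)\to e^\rho(x,\theta_j)\quad\text{for every $x$ and $j$.}\tag{9}$$

Define $\Phi:\mathcal K\to\mathcal K$ by
$$\Phi(\rho)_j(x)=\frac{(2\epsilon-r^\rho(x,\theta_j))_+}{\sum_{i\le M}(2\epsilon-r^\rho(x,\theta_i))_+}.$$
The denominator is at least $\epsilon$ by (8). By (9) and bounded convergence, $\Phi$ sends weakly convergent sequences to norm convergent ones. Since $\mathcal K$ is weakly sequentially compact, $\Phi$ is continuous and has relatively compact image.

Schauder's theorem states that such a self-map of a nonempty closed convex subset of a Banach space has a fixed point. Let $\rho$ be one. Almost surely, $\rho_j(X)>0$ implies $r^\rho(X,\theta_j)<2\epsilon$.

**Step 4: posterior validity.** Under this $\rho$, the procedure is PCP with the i.i.d. augmented features $(X_i,I_i)$. Thus (1) gives $\mathbb E\langle s(L),b(\hat p)-\boldsymbol\alpha\rangle=0$. Writing $I=I_{n+1}$, we obtain
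$$\begin{aligned}\sum_j\mathbb E\big[\rho_j(X)\,h(e^\rho(X,\theta_j))\big]&\le2\epsilon+\mathbb E\langle\theta_I,b(\hat p)-\boldsymbol\beta\rangle\\&=2\epsilon+\mathbb E\big[\langle\theta_I,b(\hat p)-\boldsymbol\beta\rangle-\langle s(L),b(\hat p)-\boldsymbol\alpha\rangle\big]\\&\le2\epsilon+\mathcal D.\end{aligned}\tag{10}$$
The last step uses $L\mid I\sim\mathrm{Multi}(m,v(\theta_I))$.

**Step 5: removing the random indices.** Take nested finite partitions that generate the $\sigma$-field of the feature space. Since $P_X$ has no atoms, we can split each cell $A$ of the $t$-th partition into $M$ pieces of probabilities $\mathbb E[\rho_j(X)\mathbf 1_A(X)]$, $j\in[M]$. Let $\rho^t_j$ be the indicator of the union of the $j$-th pieces.

The maps $\rho^t$ and $\rho$ have the same integral over every cell of the first $t$ partitions. Hence $\rho^t\to\rho$ weakly.

Each $\rho^t$ defines a nonrandom membership map $\pi^t(x)=\sum_j\rho^t_j(x)v(\theta_j)$. For this map,
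$$\mathbb E\,h(\mathrm{err}(X)-\boldsymbol\beta)=\sum_j\mathbb E\big[\rho_j^t(X)\,h(e^{\rho^t}(X,\theta_j))\big].$$
In each summand, the first factor converges weakly and, by (9), the second converges in $L^2$. The sum therefore converges to the left side of (10). Since $\epsilon$ was arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 1

Set $t_0=0$. For $k\in[J]$, let
$$t_k=\frac{1+\dots+\Lambda^{k-1}}{1+\dots+\Lambda^{J-1}},\qquad s(k)=\frac{\gamma_J+\beta t_{k-1}}{\alpha}.$$
Then $\alpha(1-\beta)t_k-\beta(1-\alpha)t_{k-1}=\gamma_J$. It follows that, for every $\theta$,
$$\theta(b-\beta)-s(k)(b-\alpha)=\gamma_J+\begin{cases}(1-\beta)(\theta-t_k),&b=1,\\ \beta(t_{k-1}-\theta),&b=0.\end{cases}\tag{11}$$

**Upper bound.** Take $\Theta=[0,1]$ and $\eta>0$. Let $v$ be a continuous partition of unity with $v_k$ supported in $[t_{k-1}-\eta,t_k+\eta]$. By (11), the code $(v,s)$ has distortion at most $\gamma_J+\eta$. Apply Theorem 2 and let $\eta\to0$.

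**Lower bounds.** Under (2), relabel the clusters so that $q_1\le\dots\le q_J$, giving unused clusters arbitrary thresholds. Let $\theta(x)=t_{N(x)}$, where $N(x)=\#\{k:q_k\le x\}$.

If $B^\circ=1$, then $N(X)\ge L$. If $B^\circ=0$, then $N(X)\le L-1$. In both cases, the expression (11) at $(\theta(X),L,B^\circ)$ is at least $\gamma_J$. Hence (6) gives $G^\circ_{\alpha,\beta}\ge\gamma_J$.

If $\pi$ is hard, then $B^\circ$ is almost surely a function of $X$, with mean $\alpha$. Therefore $G^\circ_{\alpha,\beta}=\alpha(1-\beta)$.

Finally, suppose that $\mathrm{Unif}[0,\sigma]$ noise is added to $R$. We still have $B^\circ=\mathbf 1\{X\ge q_L\}$ unless $X\in\bigcup_k[q_k-\sigma,q_k]$, an event of probability at most $J\sigma$. On that event, (11) is at least $\gamma_J-1$. For a hard map, $\mathrm{err}^\circ_\alpha(X)\in\{0,1\}$ outside that event, so it equals 1 with probability at least $\alpha-J\sigma$. Each lower bound thus loses at most $J\sigma$. ∎

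### A.4 Proof of Theorem 3

**The curve.** Put $D=J-1$. Choose an integer $K\ge1$ with $\sqrt m\le2^K\le2\sqrt m$, and let $N=2^{KD}-1\ge m^{D/2}/2$.

We use the discrete Hilbert curve [Butz, 1971; Alber and Niedermeier, 2000]. This is an ordering $u_0,\dots,u_N$ of $\{0,\dots,2^K-1\}^D$ in which consecutive points are nearest neighbors and the points of each dyadic subcube appear consecutively.

We stretch the grid at its dyadic boundaries. Set
$$\phi(0)=0,\qquad\phi(i)=\phi(i-1)+1+\mathrm{ord}_2(i),$$
where $\mathrm{ord}_2(i)$ is the exponent of 2 in $i$. Since $\mathrm{ord}_2(i!)\le i$, we have $\phi(i)\le2i$. Let $c:[0,N]\to[0,2^{K+1}]^D$ interpolate linearly between the points $c(j)=\phi(u_j)$, with $\phi$ applied to each coordinate. We claim that
$$|t-t'|\le2+2^{D(r+1)},\qquad\text{where } r=\|c(t)-c(t')\|_\infty .\tag{12}$$

Suppose first that $t$ and $t'$ are integers, and put $a=\lceil r\rceil$. If $a\ge K$, then $|t-t'|<2^{Da}$ trivially. Otherwise, points in different dyadic cubes of side $2^a$ are at distance at least $a+1>r$ after stretching. So $u_t$ and $u_{t'}$ lie in the same such cube, and again $|t-t'|<2^{Da}\le2^{D(r+1)}$.

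For general $t$, at most one coordinate of $c(t)$ is not a value of $\phi$. Moving it to either adjacent value of $\phi$ gives $c(\lfloor t\rfloor)$ or $c(\lceil t\rceil)$. We round $c(t)$ and $c(t')$ in this way, one coordinate at a time. If the closed interval between the two entries contains a value of $\phi$, we round them toward each other. Otherwise they lie in the same gap, and we round both down. No coordinate distance increases, and each parameter moves by at most one. This proves (12).

**Upper bound.** Let $A=D2^{K+1}\le4D\sqrt m$. For $\theta\in[0,1]$, let the first $D$ coordinates of $v(\theta)$ be $c(N\theta)/A$, and let the last coordinate make the sum one. Let $s(l)$ minimize $\|c(N\theta)-A\,l_{1:D}/m\|_\infty$ over $\theta\in[0,1]$.

For $L\sim\mathrm{Multi}(m,v(\theta))$, put $W=\|c(N\theta)-A\,L_{1:D}/m\|_\infty$. Hoeffding's inequality gives
$$\mathbb P\{W>w\}\le2D\exp\{-w^2/(8D^2)\}.$$
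By the choice of $s$, we have $\|c(Ns(L))-c(N\theta)\|_\infty\le2W$. Hence (12) gives
$$\mathbb E|s(L)-\theta|\le\frac{2+\mathbb E\,2^{D(2W+1)}}{N}\le C_Jm^{-D/2},$$
uniformly in $\theta$. Theorem 2 gives the upper bound.

**Lower bound.** Under (2), the density of $X$ given $L=l$ is at most $M_l/\nu_l$. Therefore $|X-q_l|\ge(\nu_l/M_l)|p^\circ-\alpha|$ when $L=l$. Since $p^\circ$ is uniform given $L$,
$$\mathbb E\big[|p^\circ-\alpha|\,|B^\circ-\alpha|\ \big|\ L\big]=\frac{\alpha(1-\alpha)}2 .$$
Apply (6) with $\theta(x)=x$ and $s(l)=q_l$. The factors $X-q_L$ and $B^\circ-\alpha$ have the same sign, so
$$G^\circ_\alpha\ge\mathbb E\big[|X-q_L|\,|B^\circ-\alpha|\big]\ge\frac{\alpha(1-\alpha)}2\sum_l\frac{\nu_l^2}{M_l}\ge\frac{\alpha(1-\alpha)}{2J_m}.$$
The last step is Cauchy–Schwarz. ∎

### A.5 Proof of Proposition 2

We have $\ell(q,r)=\max_{b\in\{0,1\}}(g(r)-g(q))(b-\alpha)$. At $(q_L,R)$, the maximum is attained by $B^\circ$. Therefore
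$$\ell(q_L,R)-\ell(q^*(X),R)\le\big(g(q^*(X))-g(q_L)\big)(B^\circ-\alpha).$$
By (6), the right side has expectation at most $G^\circ_\alpha(\pi)$. ∎

### A.6 Proof of Proposition 3

Let $\mathcal H$ consist of the constants 0 and 1 and all functions that equal 0 below a threshold, 1 above it, and any value in $[0,1]$ at it. This class is totally ordered. For $f=(f_l)_l$ with each $f_l\in\mathcal H$, put
$$\Psi(\pi,f)=\mathbb E\Big(\sum_lk_l(\pi(X))\,\mathbb E[f_l(R)\mid X]-\beta\Big)_++\sum_l\Big|\mathbb E\big[k_l(\pi(X))(f_l(R)-\alpha)\big]\Big|.$$

The population miscoverage rule for label $l$, averaged over $\xi$, is a function $f_l^\circ\in\mathcal H$; for unused labels, choose it arbitrarily. At $f=f^\circ$, the second sum vanishes and $\Psi=G^\circ_{\alpha,\beta}(\pi)$. For any other $f$, the total ordering gives
$$\mathbb E\big[k_l(\pi(X))\,|f_l(R)-f_l^\circ(R)|\big]=\Big|\mathbb E\big[k_l(\pi(X))(f_l(R)-\alpha)\big]\Big|.$$
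So the second sum is at least the decrease in the first term, and
$$G^\circ_{\alpha,\beta}(\pi)=\min_f\Psi(\pi,f).\tag{13}$$
This identity holds for every law, including an empirical one. We now make three approximations.

First, $\Psi$ is Lipschitz in $\pi\in L^1(P_X)$, uniformly in $f$. By martingale convergence, the infimum of (13) over maps constant on the cells of $\mathcal P_N$ converges to the unrestricted infimum.

Second, for such maps, replacing $X$ by its cell changes $\Psi$ by at most $J_m\omega_N$, where
$$\omega_N=\sup_{f\in\mathcal H}\mathbb E\big|\mathbb E[f(R)\mid X]-\mathbb E[f(R)\mid\mathcal P_N]\big|.$$
For each $f$, this expectation tends to zero by martingale convergence. The class $\mathcal H$ is totally bounded in $L^1(P_R)$, because $f\mapsto\mathbb Ef(R)$ is an isometry into $[0,1]$. Hence $\omega_N\to0$.

Third, replacing the law of (cell, $R$) by the empirical law changes $\Psi$ by at most
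$$4\sum_{A\in\mathcal P_N}\sup_{f\in\mathcal H}\big|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_A(X)f(R)]\big|.$$
By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, this has expectation $O(|\mathcal P_N|/\sqrt N)=o(1)$.

The last two bounds are uniform in $f$ and in the cellwise constant map $\pi$. Together with (13), they prove the convergence. The final claim follows from Proposition 1, which also shows that $\inf_\pi G^\circ_{\alpha,\beta}$ obeys the upper bounds of Theorems 1 and 3. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Take $\Theta=[0,1]^d$ and $\boldsymbol\beta=\boldsymbol\alpha$. The left side in Theorem 2 is then $\inf_\pi\sum_jG_{\alpha_j}$. Let $J_0=\lfloor J^{1/d}\rfloor$, and index $J_0^d$ of the clusters by $[J_0]^d$.

For each level $\alpha_j$, take the code $(v^j,s^j)$ of Appendix A.3 with $J_0$ clusters. Define the product code by
$$v_{(k_1,\dots,k_d)}(\theta)=\prod_jv^j_{k_j}(\theta_j),\qquad s(k_1,\dots,k_d)=(s^j(k_j))_{j\le d}.$$
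By (11), its distortion is at most $\sum_j\alpha_j(1-\alpha_j)/J_0+d\eta$. Let $\eta\to0$ and use $\alpha_j(1-\alpha_j)\le1/4$.

**Lower bound.** We allow any precision $m$, and let $Q$ be the number of labels. Order the levels so that $\alpha_1>\dots>\alpha_d$. Choose $0=c_0<c_1<\dots<c_d=1$ such that
$$c_{j-1}+\delta\le1-\alpha_j\le c_j-\delta .$$
Let $X=(U_1,\dots,U_d)$ be uniform on $[0,1]^d$. Let $T$ be independent of $X$, with $\mathbb P\{T=j\}=c_j-c_{j-1}$, and set $R=T-1+U_T$.

Since $T$ is independent of $(X,L)$, we have $P_l([0,j])=c_j$. The $(1-\alpha_j)$-quantile of $P_l$ is therefore $j-1+z_{l,j}$ for some $z_{l,j}\in[0,1]$.

Given $(X,L)$, the population miscoverage probability at level $\alpha_j$ is $1-c_{j-1}\ge\alpha_j+\delta$ if $U_j>z_{L,j}$. It is $1-c_j\le\alpha_j-\delta$ if $U_j<z_{L,j}$. Apply (6) with weight $U_j$ and $s(l)=z_{l,j}$, and sum over $j$. This gives
$$\sum_jG^\circ_{\alpha_j}\ge\delta\,\mathbb E\|X-z_L\|_1 .$$

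An $\ell_1$-ball of radius $r$ has volume $(2r)^d/d!\le(2er/d)^d$. For $r=d(2Q)^{-1/d}/(2e)$, the balls around the at most $Q$ points $z_l$ cover at most half of the cube. Thus $\mathbb E\|X-z_L\|_1\ge r/2$, and
$$\frac1d\sum_jG^\circ_{\alpha_j}\ge\frac\delta{4e}(2Q)^{-1/d}.\tag{14}$$
For $m=1$, we have $Q=J$. ∎

### A.8 Proof of Theorem 5

**Reduction to finitely many levels.** Take $\alpha_j=j/(d+1)$ and $\boldsymbol\beta=\boldsymbol\alpha$, and let $\Theta$ be the unit $\ell_1$-ball in $\mathbb R^d$. Since $\mathrm{err}_\alpha(x)$ is nondecreasing in $\alpha$,
$$\sup_\alpha|\mathrm{err}_\alpha(x)-\alpha|\le\max_{\theta\in\Theta}\langle\theta,\mathrm{err}(x)-\boldsymbol\alpha\rangle+\frac1{d+1}.\tag{15}$$
Define the norm $\|z\|_*=\max_i|\sum_{j\ge i}z_j|$. Each $\langle z,b(t)\rangle$ is zero or a tail sum of $z$, and $\boldsymbol\alpha=\int_0^1b(t)\,dt$. Hence every code has
$$\mathcal D\le2\sup_\theta\mathbb E\|\theta-s(L)\|_*,\qquad L\sim\mathrm{Multi}(m,v(\theta)).\tag{16}$$

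**General precision.** The bound is trivial for $J\le2$. Otherwise, let $d=\lfloor(J-1)/2\rfloor$ and use $2d+1$ clusters, with
$$v(\theta)=(\theta_+,\ \theta_-,\ 1-\|\theta\|_1),\qquad s(l)=(l_{1:d}-l_{d+1:2d})/m .$$
Here $\theta_+$ and $\theta_-$ are the coordinatewise positive and negative parts.

Each tail sum of $s(L)-\theta$ is the difference of the frequency errors of two blocks of consecutive clusters. So $\|s(L)-\theta\|_*$ is at most four times the Kolmogorov distance between $L/m$ and $v(\theta)$. By the DKW inequality, its expectation is at most $C/\sqrt m$. Theorem 2, (15) and (16) give the first upper bound.

**A single draw.** The bound is trivial for $J<16$. Otherwise, let $d=\lfloor\log_{16}J\rfloor$. Classify each $\theta\in\Theta$ by the integers $z_i=\lfloor d\sum_{j\ge i}\theta_j\rfloor$, $i\in[d]$, and set $z_{d+1}=0$. Since $\sum_i|z_i-z_{i+1}|\le2d$, the number of classes is at most
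$$2^d\binom{3d}{d}\le16^d\le J .$$
Choose a representative $s(k)$ of each class. Every $\theta$ is at $\|\cdot\|_*$-distance less than $1/d$ from its representative. Therefore
$$v_k(\theta)\propto\big(1/d-\|\theta-s(k)\|_*\big)_+$$
defines a continuous encoder. By (16), $\mathcal D\le2/d$. Theorem 2 and (15) give the bound $3/d\le C/\log(2J)$.

**Lower bound.** Apply (14) with $d=\lceil\log(2Q)\rceil$, $\alpha_j=1-(j-\frac12)/d$ and $\delta=1/(2d)$. This gives
$$\max_jG^\circ_{\alpha_j}\ge\frac1{8e^2d}\ge\frac{c}{\log(2Q)}.$$
Proposition 1 completes the proof. ∎
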